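# CONVERGENT ITERATES FROM INEXACT ORACLES FOR LOCALLY LIPSCHITZ FUNCTIONS

Claude

*Autonomous unpublished manuscript*

**Abstract.** A locally Lipschitz function is to be minimized over a convex compact set, using an oracle whose subgradient errors are bounded by $\bar\varepsilon$ but need not vanish. For regular functions, the bundle method of Hare, Sagastizábal and Solodov has a cluster point that is approximately critical in Goldstein's sense, with an uncontrolled radius. We give a randomized proximal method whose *whole sequence* of iterates converges, with finite length and without any Kurdyka–Łojasiewicz assumption. For regular functions and any tolerance $\eta>0$, the limit is $(2\bar\varepsilon+\eta)$-critical, with radius zero, with any prescribed probability less than one. The method needs a bound on the subgradients, but neither $\bar\varepsilon$ nor function values, and it reaches radius $\Delta$ in $O(\Delta^{-1}\eta^{-3})$ calls in any dimension. When $\bar\varepsilon$ is known, an exhaustive method attains $2\bar\varepsilon$ almost surely. For lower-$\mathscr C^1$ functions, a deterministic variant with a threshold $\tau>\bar\varepsilon$ attains $\tau+\bar\varepsilon$. We prove that the accuracies $2\bar\varepsilon$ and $\tau+\bar\varepsilon$ are best possible for convergent randomized and deterministic methods, respectively, when the dimension is at least two, the set has interior points, and function values are inexact.

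**Keywords:** Nonsmooth nonconvex optimization, inexact oracles, aggregation, convergence of iterates, oracle complexity.

**AMS subject classification:** Primary, 90C26, 49J52; Secondary, 65K10, 90C60.

## 1. INTRODUCTION

This paper concerns the problem
$$\min\{f(x):x\in C\},\tag{1}$$
with $f:\mathbb R^n\to\mathbb R$ locally Lipschitz and $C$ nonempty, convex and compact. The function is known through an *inexact oracle*, which returns values with error at most $\bar\sigma$ and subgradients with error at most $\bar\varepsilon$. The errors may be adversarial and may persist forever. We ask whether an algorithm can nevertheless settle on a single point, and how close to critical that point can be.

For convex functions, bundle methods with persistent errors were analyzed in [Sol03, Kiw06]. Hare, Sagastizábal and Solodov [HSS12, Corollary 6.5] treated regular nonconvex functions. They proved that *some* cluster point of the serious iterates is $\bar\varepsilon$-critical for a Goldstein subdifferential of *some* radius. Example 1.2 shows that this radius cannot be taken to be zero. In [HSS16] the radius is removed under further hypotheses, including boundedness of the convexification parameters that the algorithm generates. Noll [Nol13] obtained approximately critical cluster points for classes such as lower-$\mathscr C^1$ functions. Persistent noise is also studied for subgradient methods in [SZ98, BLMP24] and for gradient sampling in [BCZ26].

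Convergence to a single point is a stronger requirement, and descent methods can fail it on smooth functions with exact data [AMA05]. For bundle-type methods it has been derived from Kurdyka–Łojasiewicz conditions [Nol14, XLP26]. A separate line of work, starting with [ZLJSJ20], bounds the number of calls needed to find one approximate Goldstein point. The order $\Delta^{-1}\eta^{-3}$, for radius $\Delta$ and tolerance $\eta$, is attained with stochastic gradients [CMO23], with biased gradients [KPWZS24], and, up to logarithms, with convex constraints [BK26]. See [Kor26] for a lower bound and [PSZ26] for an anytime method with exact data. These complexity bounds do not assert convergence of the iterates.

We obtain convergence and this order of complexity together. Our main result, Theorem 5.2, covers all regular functions, and more generally all locally Lipschitz functions whose oracle approximates the gradient almost everywhere. The iterates always converge with finite length, and with high probability the limit $x^*$ satisfies
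$$0\in\partial f(x^*)+N_C(x^*)+B_{2\bar\varepsilon+\eta}(0).$$
As in [HSS12], the error bounds are unknown to the method. Unlike the method there, ours is randomized and uses a bound on the subgradients. Theorem 5.3 gives a deterministic variant for lower-$\mathscr C^1$ functions, with accuracy $\tau+\bar\varepsilon$ for a given threshold $\tau>\bar\varepsilon$. Theorem 5.4 removes $\eta$ when $\bar\varepsilon$ is known, at a cost exponential in $n$.

The factor 2, in place of the factor 1 of [HSS12], is the exact price of convergence. Suppose that $n\ge2$, that $C$ has interior points, and that $\bar\sigma,\bar\varepsilon>0$. Theorem 6.1 shows that no convergent method attains a smaller factor with probability arbitrarily close to one, even on $\mathscr C^\infty$ functions and with unlimited calls. Theorem 6.2 shows that $\tau+\bar\varepsilon$ is optimal for deterministic methods that converge under all errors up to $\tau$. In particular, a convergent method must be randomized if it is to adapt to an unknown error level. To our knowledge, neither the convergence results nor these thresholds were previously known for this oracle model.

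Several tools are borrowed. The inner loop combines dual averaging [Nes09] with the online-to-nonconvex conversion of [CMO23]. Its closest constrained version is in [BK26], and its tolerance to bias was observed in [KPWZS24]. Bounding length by decrease is the mechanism behind Ekeland's principle [Eke74]. What we add is the control of radius and threshold that forces convergence under unknown noise, and the matching impossibility results.

The rest of this section fixes the setting. Sections 2 and 3 describe the inner loop and its estimates. Section 4 explains how noise is attenuated and states the algorithm. Convergence is proved in Section 5 and sharpness in Section 6.

### 1.1. Notation and standing assumptions

We write $B_r(x)$ for the closed Euclidean ball, $N_C$ for the normal cone, and $\partial f$ for the Clarke subdifferential [Cla83]. An oracle *has errors* $(\bar\sigma,\bar\varepsilon)$ if each answer $(\tilde f,g)$ at a point $x$ satisfies
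$$|\tilde f-f(x)|\le\bar\sigma,\qquad g\in\partial f(x)+B_{\bar\varepsilon}(0).\tag{2}$$
We assume (2) throughout. Answers may depend measurably on the entire past and on the current query, but not on the method's future random draws. For the randomized methods we also assume that
$$\boxed{\ |g-\nabla f(x)|\le\bar\varepsilon\ \text{ for all } x \text{ outside a fixed Lebesgue null set.}\ }\tag{3}$$
If $f$ is regular, then $\partial f(x)=\{\nabla f(x)\}$ wherever $f$ is differentiable. So (3) follows from (2) under the hypotheses of [HSS12].

### 1.2. Inexact oracles and criticality

**Definition 1.1.** Let $\partial^G_\Delta f(x)=\operatorname{conv}\bigcup_{y\in B_\Delta(x)}\partial f(y)$ be the Goldstein subdifferential [Gol77]. For $x\in C$ and $\Delta\ge0$, put
$$c_\Delta(x):=\operatorname{dist}\big(0,\ \partial^G_\Delta f(x)+N_C(x)\big).$$
The point $x$ is *$\kappa$-critical* if $c_0(x)\le\kappa$.

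The map $\partial f$ is upper semicontinuous with compact convex values, and $N_C$ has closed graph. Hence
$$x^j\to x,\quad \Delta_j\to0\quad\Longrightarrow\quad c_0(x)\le\liminf_j c_{\Delta_j}(x^j).\tag{4}$$

**Example 1.2.** Let $f(x)=x$ and $C=[-1,1]$, and let the oracle always answer $(0,1)$, so that its errors on $C$ are $(1,0)$. Start the method of [HSS12] at $0$. Every model has slope one, so every trial point is negative. By [HSS12, (23)], the predicted decrease is positive whenever the descent test is reached, and so the test always fails. Whatever the bundle management, the center stays at $0$. There $c_\Delta(0)=1$ for all $\Delta<1$, although the subgradients are exact.

## 2. INGREDIENTS OF THE METHOD

In view of Example 1.2, we discard function values and keep only an aggregate of subgradients.

### 2.1. Model functions

The basic unit of work is a *cycle*. Its data are a center $\hat x\in C$, a radius $\Delta>0$, a number $T$ of oracle calls, and a proximal parameter $t>0$. Put $W:=C\cap B_\Delta(\hat x)$, $p^0:=\hat x$ and $\mathtt M^0:=0$. For $i=1,\dots,T$, compute
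$$w^i:=\arg\min_{w\in W}\Big\{\mathtt M^{i-1}(w)+\frac1{2t}|w-\hat x|^2\Big\},\qquad p^i:=p^{i-1}+\frac{w^i-\hat x}{T}.$$
Then obtain $g^i$ from the oracle at a point $q^i$ specified below, and set
$$\mathtt M^i(w):=\mathtt M^{i-1}(w)+\langle g^i,w-\hat x\rangle .$$
Each $p^i$ is a convex combination of $\hat x,w^1,\dots,w^i$, so $p^i\in W$. The cycle ends by computing
$$G:=\frac1T\sum_{i=1}^Tg^i,\qquad y\in\arg\min_{w\in W}\langle G,w\rangle,\qquad V:=\frac{\langle G,\hat x-y\rangle}{\Delta}.$$
Note that $0\le V\le|G|$.

### 2.2. Evaluation points

A *sample on $[x,x']$ with blur $\nu$* is the oracle's subgradient at $x+s(x'-x)+z$. Here $s$ and $z$ are fresh independent draws, uniform on $[0,1]$ and on $B_\nu(0)$. We use two rules.

- **(R)** The vector $g^i$ is a sample on $[p^{i-1},p^i]$ with blur $\Delta$.
- **(D)** The evaluation point is $q^i=p^i$.

Under either rule, $q^i\in B_{2\Delta}(\hat x)$.

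## 3. CRITICALITY MEASURE AND LINEARIZATION ERRORS

A small value of $V$ certifies criticality, and a large one predicts descent.

**Proposition 3.1.** *Every cycle satisfies $c_{3\Delta}(y)\le V+\bar\varepsilon$.*

*Proof.* The set $C$ meets the interior of $B_\Delta(\hat x)$, so the sum rule for normal cones applies to $W$. It gives $G+b+\mu(y-\hat x)=0$ with $b\in N_C(y)$ and $\mu\ge0$, where $\mu=0$ unless $|y-\hat x|=\Delta$. Therefore
$$\Delta V=\langle b,y-\hat x\rangle+\mu|y-\hat x|^2\ge\mu\Delta^2,$$
and $|G+b|=\mu\Delta\le V$. All the $q^i$ lie in $B_{3\Delta}(y)$, so $G\in\partial^G_{3\Delta}f(y)+B_{\bar\varepsilon}(0)$ by (2). □

**Proposition 3.2.** *If $|g^i|\le L$ for all $i$, then*
$$\sum_{i=1}^T\langle g^i,p^i-p^{i-1}\rangle\le-\Delta V+\frac{\Delta^2}{2tT}+\frac{tL^2}{2}.\tag{5}$$

*Proof.* Let $\psi^i:=\min_{w\in W}\{\mathtt M^i(w)+|w-\hat x|^2/(2t)\}$, so that $\psi^0=0$. By strong convexity of the problem defining $w^i$,
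$$\psi^i\ge\psi^{i-1}+\min_{w\in W}\Big\{\langle g^i,w-\hat x\rangle+\frac{|w-w^i|^2}{2t}\Big\}\ge\psi^{i-1}+\langle g^i,w^i-\hat x\rangle-\frac{tL^2}2 .$$
Evaluating at $y$ gives $\psi^T\le-T\Delta V+\Delta^2/(2t)$. Sum over $i$ and divide by $T$. □

To compare the left side of (5) with the true change in $f$, let $f_\nu(x)$ be the mean of $f$ over $B_\nu(x)$. The function $f_\nu$ is $\mathscr C^1$, and its gradient is the mean of $\nabla f$ over the same ball. If $f$ is $L$-Lipschitz on $C+B_\nu(0)$, then $|f_\nu-f|\le L\nu$ on $C$.

**Lemma 3.3.** *Assume (3), and let $f$ be $L$-Lipschitz on $C+B_\nu(0)$. Let $g^1,g^2,\dots$ be samples with blur $\nu$ on adaptively chosen segments $[x_i,x_i']\subset C$ of length at most $r>0$. Fix $a,\gamma>0$. With probability at least $1-2e^{-a}$, simultaneously for all $m$,*
$$\Big|\sum_{i=1}^m\big(\langle g^i,x_i'-x_i\rangle-f_\nu(x_i')+f_\nu(x_i)\big)\Big|\le r\Big(m\big(\bar\varepsilon+\tfrac\gamma2\big)+\frac{aL^2}{\gamma}\Big).$$

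*Proof.* Given the past, the $i$-th evaluation point $q^i$ has a density. So, almost surely, replacing $g^i$ by $\nabla f(q^i)$ changes the $i$-th term by at most $r\bar\varepsilon$. Call the new term $\xi_i$. Given the past, it has mean zero and ranges in an interval of length $2Lr$. By Hoeffding's lemma, for $\theta>0$ both processes
$$\exp\Big(\pm\theta\sum_{i\le m}\xi_i-\frac{m\theta^2L^2r^2}2\Big)$$
are supermartingales starting at one. By Ville's maximal inequality, each ever exceeds $e^a$ with probability at most $e^{-a}$. Outside these two events, $|\sum_{i\le m}\xi_i|\le m\theta L^2r^2/2+a/\theta$ for all $m$. Take $\theta=\gamma/(L^2r)$. □

## 4. NOISE ATTENUATION AND THE ALGORITHM

The center moves only when $V$ exceeds a threshold $\tau$. If $\tau$ is safely above $\bar\varepsilon$, then on average these moves decrease $f$ in proportion to their radii, so the radii have a bounded sum. If $\tau$ is too small, the errors can lead the center around a loop indefinitely. A long journey is thus evidence of noise, and we respond to it by raising $\tau$.

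**Convergent Aggregate Proximal Method.**

**Step 0 (initialization).** Choose $\hat x\in C$, an evaluation rule, sequences $\Delta_j,T_j,t_j$, a travel budget $\Lambda>0$, a threshold $\tau>0$ and an increment $\gamma\ge0$. Set the travel counter $\ell:=0$ and the stage counter $j:=1$.

**Step 1 (cycle).** Run a cycle with data $(\hat x,\Delta_j,T_j,t_j)$.

**Step 2 (descent test).** If $V\le\tau$, call the cycle *null* and go to Step 3. Otherwise call it *serious*, and set $\hat x:=p^{T_j}$ and $\ell:=\ell+\Delta_j$. In that case, return to Step 1 if stage $j$ has so far used fewer than $\lceil\Lambda/\Delta_j\rceil$ cycles.

**Step 3 (iterate).** Among the cycles of stage $j$, select one with the least $V$. Let $x^j$ and $V^j$ be its point $y$ and its value $V$.

**Step 4 (noise attenuation and loop).** If $\ell\ge\Lambda$, set $\tau:=\tau+\gamma$ and $\ell:=0$. Increase $j$ by one and go to Step 1. □

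## 5. CONVERGENCE ANALYSIS

Let $S$ be the sum of the radii of all serious cycles.

**Lemma 5.1.** *Suppose that $S<\infty$ and $\sum_j\Delta_j<\infty$. Then $\sum_j|x^{j+1}-x^j|<\infty$. The iterates, the centers and the evaluation points all converge to one point $x^*\in C$, and $c_0(x^*)\le\bar\varepsilon+\liminf_jV^j$.*

*Proof.* A serious cycle moves the center by at most its radius, so the centers trace a path of length at most $S$. The point $x^j$ is within $\Delta_j$ of a center of stage $j$, whence $\sum_j|x^{j+1}-x^j|\le S+2\sum_j\Delta_j$. Each evaluation point is within $2\Delta_j$ of the current center. The last claim follows from Proposition 3.1 and (4). □

### 5.1. Unknown errors

Let $L,H>0$ be such that
$$\max_Cf-\min_Cf\le H,\qquad f\text{ is $L$-Lipschitz and }|g|\le L\text{ on }C+B_{H/L}(0).\tag{6}$$
Such constants always exist. For $D>\operatorname{diam}C$, take a bound $L$ valid on $C+B_D(0)$ and put $H=LD$. Given $\eta\in(0,L]$ and $\beta\in(0,1)$, put $\lambda:=\log(8/\beta)$ and choose
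$$\gamma=\frac\eta3,\quad \Lambda=\frac{4H}\gamma,\quad \Delta_j=\frac{H}{2^jL},\quad T_j=T=\Big\lceil\frac{2\lambda L^2}{\gamma^2}\Big\rceil,\quad t_j=\frac{\Delta_j}{L\sqrt T},\tag{7}$$
with initial threshold $\tau=\gamma$.

**Theorem 5.2 (Convergence with unknown errors).** *Let $f$ be locally Lipschitz, and assume (2), (3) and (6). Run the method with rule (R) and parameters (7).*

*(i) In every run, $\sum_j|x^{j+1}-x^j|<\infty$, and the iterates, centers and evaluation points converge to one point $x^*\in C$.*

*(ii) With probability at least $1-\beta$, we have $c_{3\Delta_j}(x^j)\le2\bar\varepsilon+\eta$ for all $j$, and*
$$0\in\partial f(x^*)+N_C(x^*)+B_{2\bar\varepsilon+\eta}(0).$$

*(iii) The point $x^j$ is computed within $48HT/(\eta\Delta_j)$ oracle calls. Thus, on the event in (ii), for every $\Delta\in(0,H/L]$ an iterate with $c_\Delta\le2\bar\varepsilon+\eta$ is obtained within*
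$$O\Big(\frac{HL^2\log(8/\beta)}{\Delta\,\eta^3}\Big)$$
*calls, and all later iterates satisfy the same bound. The implied constant is absolute.*

*Proof.* (i) An increase of $\tau$ requires a serious cycle at the current threshold. Since $V\le L$, this is possible only while $\tau<L$, so there are finitely many increases. From then on the counter $\ell$ is never reset, and it is less than $\Lambda$ at the end of every stage. Hence $S<\infty$, and Lemma 5.1 applies.

(ii) Apply Lemma 3.3 to the samples of stage $j$, with $\nu=\Delta_j$, $r=\Delta_j/T$ and $a=j\lambda$. Since $\sum_j2e^{-j\lambda}\le\beta$, its conclusion holds at all stages with probability at least $1-\beta$. We work on this event.

As $\lambda>2$, we have $L/\sqrt T\le\gamma/2$. So the right side of (5) is at most $-\Delta_j(V-\gamma/2)$. The serious cycles of a stage come first, and their polygons $p^0,\dots,p^T$ join end to end. Let $\hat x_j$ be the center at the start of stage $j$. Telescoping $f_{\Delta_j}$ along the joined polygon gives
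$$\sum_{\text{serious cycles of stage }j}(V-\bar\varepsilon-\gamma)\Delta_j\le f(\hat x_j)-f(\hat x_{j+1})+2L\Delta_j+\frac{j\gamma\Delta_j}2 .$$
Summed over all $j$, the last two terms equal $2H+\gamma H/L\le3H$. Hence, over any block of consecutive stages, the left sides add up to at most $4H=\gamma\Lambda$. This proves the following statement.

> (∗) If the serious cycles in a block of consecutive stages have total radius at least $\Lambda$, then one of them has $V\le\bar\varepsilon+2\gamma$.

When $\tau$ is about to be increased, apply (∗) to the stages run with the current threshold. Their serious cycles all have $V>\tau$, so $\tau<\bar\varepsilon+2\gamma$. It follows that $\tau\le\bar\varepsilon+3\gamma$ throughout the run.

If stage $j$ ends with a null cycle, then $V^j\le\tau$. Otherwise (∗) applies to this stage alone. In both cases $V^j\le\bar\varepsilon+\eta$. Proposition 3.1 and Lemma 5.1 now give (ii).

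(iii) Stage $i$ uses at most $2\Lambda T/\Delta_i$ calls. The first $j$ stages therefore use at most $4\Lambda T/\Delta_j=48HT/(\eta\Delta_j)$. The first $j$ with $3\Delta_j\le\Delta$ satisfies $\Delta_j>\Delta/6$. □

### 5.2. A deterministic variant

By [DG04], a locally Lipschitz function on $\mathbb R^n$ is lower-$\mathscr C^1$ if and only if, for each $\zeta>0$, every point has a neighborhood on which
$$f(x')\ge f(x)+\langle v,x'-x\rangle-\zeta|x'-x|\qquad\text{for all } x,\ x' \text{ and } v\in\partial f(x).\tag{8}$$
By compactness, (8) then holds for all sufficiently close $x,x'\in C$.

**Theorem 5.3 (Deterministic convergence).** *Let $f$ be lower-$\mathscr C^1$, assume (2), and let $\tau>\bar\varepsilon$. Run the method with rule (D) and*
$$\gamma=0,\quad\Lambda=1,\quad\Delta_j=2^{-j},\quad T_j=j,\quad t_j=\Delta_j/\sqrt j .$$
*Then the iterates converge, with finite length, to a $(\tau+\bar\varepsilon)$-critical point.*

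*Proof.* The oracle's subgradients on $C$ are bounded by some $L$, which the method need not know. Put $\zeta=(\tau-\bar\varepsilon)/3$. For large $j$, apply (8) with $x=p^i$ and $x'=p^{i-1}$, and sum over $i$. Together with (2) and (5), this gives
$$f(p^{T_j})-f(\hat x)\le-\Delta_j\Big(V-\bar\varepsilon-\zeta-\frac{1+L^2}{2\sqrt j}\Big).$$
So from some stage on, each serious cycle decreases $f$ by at least $\zeta\Delta_j$. Hence $S<\infty$. A stage without a null cycle contributes at least $1$ to $S$, so $V^j\le\tau$ for all large $j$. Lemma 5.1 completes the proof. □

### 5.3. Removing the tolerance

When $\bar\varepsilon$ is known, an exhaustive method dispenses with $\eta$. It is of theoretical interest only. Its selection rule is the leftmost-branch device familiar from proofs of König's lemma.

Enclose $C$ in a cube $Q_0$ of diameter $D$, and let $f$ be $L$-Lipschitz on $C+B_D(0)$, with $L$ known. *Generation $j$* consists of the closed dyadic subcubes of $Q_0$ of diameter $h_j=2^{-j}D$ that meet $C$. Number the children of every cube, and order each generation lexicographically. Fix a point $z_Q\in Q\cap C$ in every cube.

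At stage $j\ge1$, for each ordered pair $Q,Q'$ in generation $j$, draw $m_j=2(2n+1)j4^j$ samples on $[z_Q,z_{Q'}]$ with blur $h_j$. Let $A(Q,Q')$ be the mean of $\langle g,z_{Q'}-z_Q\rangle$ over these samples. Say that $Q$ *passes* if
$$A(Q,Q')\ge-\bar\varepsilon|z_{Q'}-z_Q|-4Lh_j\qquad\text{for all }Q'.$$
The cube $Q_0$ is *alive*, and a later cube is alive if it passes and its parent is alive. If no cube of generation $j$ is alive, *restart* by declaring all of them alive. Let $Q_j$ be the first alive cube of generation $j$, and put $x^j:=z_{Q_j}$.

**Theorem 5.4 (Exact accuracy).** *Let $f$ be locally Lipschitz and assume (2) and (3). Almost surely, the iterates of the exhaustive method converge to a point $x^*$ such that*
$$f(x)\ge f(x^*)-2\bar\varepsilon|x-x^*|\qquad\text{for all }x\in C.\tag{9}$$
*In particular, $x^*$ is $2\bar\varepsilon$-critical.*

*Proof.* Apply Lemma 3.3 to each of the at most $4^{jn}$ pairs, with $r=|z_{Q'}-z_Q|$, $\gamma=2^{-j}L$ and $a=(2n+1)j$. (Pairs with $r=0$ are trivial.) With probability at least $1-2e^{-j}$, all pairs satisfy
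$$|A(Q,Q')-f(z_{Q'})+f(z_Q)|\le\bar\varepsilon|z_{Q'}-z_Q|+3Lh_j.\tag{10}$$
By the Borel–Cantelli lemma, almost surely (10) holds for all $j$ from some $j_0$ on.

If $Q$ contains a solution of (1), then $f(z_{Q'})-f(z_Q)\ge-Lh_j$, so $Q$ passes when $j\ge j_0$. After a restart at such a stage, a nested chain of cubes containing a solution stays alive forever. Hence there are finitely many restarts.

Once the restarts have ceased, the parent of $Q_{j+1}$ is alive, so it does not precede $Q_j$. For fixed $i$, the ancestor of $Q_j$ in generation $i$ is therefore eventually nondecreasing in $j$, and so eventually constant. Thus $\{x^j\}$ is a Cauchy sequence.

For large $j$ the cube $Q_j$ passes, and (10) gives
$$f(z_{Q'})\ge f(x^j)-2\bar\varepsilon|z_{Q'}-x^j|-7Lh_j\qquad\text{for all }Q'.$$
Letting $z_{Q'}\to x$ yields (9). So $x^*$ minimizes $f+2\bar\varepsilon|\cdot-x^*|$ on $C$, and Clarke's necessary condition gives $c_0(x^*)\le2\bar\varepsilon$. □

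## 6. SHARPNESS OF THE ACCURACY

In this section $n\ge2$, $\operatorname{int}C\ne\emptyset$ and $\bar\sigma>0$. A *method* is any sequence of Borel maps that produce, from a random seed and the first $k$ answers, an iterate $x_k\in C$ and the next query in $\mathbb R^n$. It is *deterministic* if it ignores the seed. All oracles below are fixed Borel functions of the query point.

If convergence is not required, accuracy $\bar\varepsilon$ is attainable by a classical fixed point argument. Query a finite $h$-net of $C$. Blend the answers into a continuous field $G$, using a partition of unity subordinate to the open balls of radius $2h$ about the net. By Brouwer's theorem, some $x\in C$ equals the projection of $x-G(x)$ onto $C$, and then $c_{2h}(x)\le\bar\varepsilon$. As $h\to0$, all cluster points are $\bar\varepsilon$-critical by (4). The losses below are therefore caused by the demand for a limit.

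Both proofs are diagonal arguments against an oracle. They are similar in spirit to the computable sequence with no limit-computable cluster point in [LZ06].

### 6.1. Randomized methods

**Theorem 6.1 (The factor 2 is optimal).** *Let $\bar\varepsilon>0$, $1\le\kappa<2$ and $0\le\beta<1-\kappa/2$. Suppose that a method's iterates converge almost surely for every $\mathscr C^\infty$ function with $|\nabla f|\le2\bar\varepsilon$ and every oracle with errors $(\bar\sigma,\bar\varepsilon)$. Then, for some such function and oracle, the limit satisfies $c_0(x^*)>\kappa\bar\varepsilon$ with probability greater than $\beta$.*

*Proof.* Scale so that $\bar\varepsilon=1$. Choose $\theta\in(\beta,1-\kappa/2)$, then $s\in(\kappa-1,1-2\theta)$, and $\alpha>0$ with $\theta(1-2\alpha)>\beta$.

A *vortex* with pole $p\in\operatorname{int}C$ is a map $u$ from $\mathbb R^n$ to the unit sphere that is continuous off $p$ and satisfies $\langle u(x),b\rangle\ge0$ for all $x\in C$ and $b\in N_C(x)$. One example is $(x-p)/|x-p|$, with any unit value at $p$. The oracle $O_u(x):=(0,su(x))$ is admissible for $f\equiv0$. So the iterates under $O_u$ converge almost surely. Let $\mu_u$ be the law of their limit.

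*Part 1: a pole can be moved almost invisibly.* Let $u$ be a vortex with pole $p$, let $\rho$ be a finite Borel measure, and let $U\subset\operatorname{int}C$ be a ball. We claim that there are vortices $u'$ with pole in $\operatorname{int}U$ and with $\rho\{u'\ne u\}$ arbitrarily small. The construction resembles the dipoles of [BCL86].

Since $n\ge2$, there are uncountably many disjoint half-open segments $(p,p']$ with $p'\in\operatorname{int}U$. Choose one that is $\rho$-null. Take an open neighborhood $Z\subset\operatorname{int}C$ of $[p,p']$ with $\rho(Z\setminus\{p\})$ as small as desired. Let $\Phi$ be the time-one flow of a smooth field that is compactly supported in $Z$ and equals $p-p'$ on the segment. Then $\Phi(p')=p$, so $u\circ\Phi$ is a vortex with pole $p'$.

The group $SO(n)$ is path connected and acts transitively on the sphere. So there is a continuous map $R:\mathbb R^n\to SO(n)$, equal to the identity off $Z$, with $R(p)u(\Phi(p))=u(p)$. The vortex $u'(x):=R(x)u(\Phi(x))$ agrees with $u$ off $Z\setminus\{p\}$, which proves the claim.

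*Part 2: some vortex satisfies $\mu_u(\{p\})\le\alpha$.* Suppose not. Fix $M>2/\alpha$ disjoint closed balls in $\operatorname{int}C$, and list them periodically as $U_1,U_2,\dots$. We construct vortices $u_j$ with poles in $\operatorname{int}U_j$, starting from any such $u_1$.

Given $u_j$, choose $k_j\ge j$ such that $\mathbb P(x_{k_j}\in U_j)>\alpha$ under $O_{u_j}$. Let $\rho_j$ be the sum of the laws of the first $k_j$ queries of that run. By Part 1, choose $u_{j+1}$ with
$$(\rho_1+\dots+\rho_j)\{u_{j+1}\ne u_j\}\le2^{-j-1}\alpha .$$
Let $u_\infty$ be the pointwise limit of the $u_j$ where it exists, and zero elsewhere. Then $\rho_j\{u_\infty\ne u_j\}\le\alpha/2$. With a common seed, the runs under $O_{u_j}$ and $O_{u_\infty}$ thus agree for $k_j$ calls, except with probability at most $\alpha/2$. Under $O_{u_\infty}$ we get $\mathbb P(x_{k_j}\in U_j)\ge\alpha/2$ for every $j$.

The oracle $O_{u_\infty}$ is also admissible for $f\equiv0$, so its iterates converge almost surely. By the reverse Fatou lemma, the limit lies in each of the $M$ disjoint balls with probability at least $\alpha/2$. This contradicts $M>2/\alpha$.

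*Part 3: a function that is steep at the limit.* Fix a vortex given by Part 2. We first find a smooth $1$-periodic function $\phi$ and $\zeta>0$ such that
$$|\phi'-s|\le1-3\zeta\ \text{ everywhere},\qquad\phi'\ge\kappa+3\zeta\ \text{ on an interval of length }\theta .$$
Choose $\theta'>\theta$ with $s<1-2\theta'$, and $v\in(\kappa,s+1)$. Consider the periodic step function equal to $v$ on an interval of length $\theta'$ and to $-\theta'v/(1-\theta')$ on the rest of the period. It has mean zero and values in $(s-1,s+1)$, so a slight mollification serves as $\phi'$. Since $\phi'$ vanishes somewhere, we also have $s\le1-3\zeta$.

Choose a compact set $K\subset C\setminus\{p\}$ with $\mu_u(K)>1-2\alpha$. Take a grid whose faces are $\mu_u$-null. Make it so fine that on each open cell $Q_i$ meeting $K$ we have $|u-e_i|\le\zeta$ for some unit vector $e_i$. Choose smooth functions $\chi_i$ with values in $[0,1]$ and compact support in $Q_i$, such that $P:=\bigcup_i\{\chi_i=1\}$ has $\mu_u(P)>1-2\alpha$. For $h>0$ and $\omega\in[0,1]$, put
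$$f_\omega(x):=h\sum_i\chi_i(x)\,\phi\big(\langle e_i,x\rangle/h+\omega\big).$$

On $Q_i$ we have $\nabla f_\omega=\chi_i\phi'e_i+O(h)$, uniformly in $\omega$, and $|\chi_i\phi'-s|\le1-3\zeta$. Outside these cells $\nabla f_\omega=0$. So for small $h$, both $|\nabla f_\omega-su|\le1$ and $|f_\omega|\le\bar\sigma$ hold everywhere. Thus $|\nabla f_\omega|\le2$, and $O_u$ is admissible for every $f_\omega$. The limit still has law $\mu_u$, because the oracle is unchanged.

Let $x\in P\cap C\cap Q_i$, so that $\nabla f_\omega(x)=\phi'e_i$. For a set of $\omega$ of measure at least $\theta$, and all $b\in N_C(x)$,
$$|\nabla f_\omega(x)+b|\ge\langle\nabla f_\omega(x),u(x)\rangle\ge\kappa+3\zeta-2\zeta>\kappa .$$
By Fubini's theorem, some $\omega$ gives $\mu_u\{c_0>\kappa\}\ge\theta(1-2\alpha)>\beta$. □

### 6.2. Deterministic methods

A deterministic method pays for the error level it is built to tolerate, even when the actual errors are smaller. As in the lower bounds of [JKLSZ23], the proof hides past answers in small neighborhoods of past queries.

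**Theorem 6.2 (The accuracy $\tau+\bar\varepsilon$ is optimal).** *Let $0<\tau'<\tau$ and $0\le\bar\varepsilon\le\tau$. Suppose that a deterministic method's iterates converge for every lower-$\mathscr C^1$ function and every oracle with errors $(\bar\sigma,\tau)$. Then $c_0(x^*)>\tau'+\bar\varepsilon$ for some lower-$\mathscr C^1$ function and some oracle with errors $(\bar\sigma,\bar\varepsilon)$.*

*Proof.* After a translation, let $B:=B_R(0)\subset\operatorname{int}C$ with $\tau R\le\bar\sigma/2$. Fix $s\in(\tau',\tau)$, and put
$$\mathscr A:=\{v:\tau'<|v|<\tau\},\qquad F(x):=s\max\{|x|,R\}.$$
Call $f$ a *funnel* with pole $p\in\operatorname{int}B$ if it has three properties:

- $f(x)=s|x|$ outside a compact subset of $\operatorname{int}B$;
- $f(x)=s|x-p|$ near $p$;
- off $p$, the function $f$ is $\mathscr C^\infty$ and $\nabla f\in\mathscr A$.

A funnel is locally convex or smooth, hence lower-$\mathscr C^1$. It is $\tau$-Lipschitz, so $|f-F|\le\tau R$. Let $O_f$ answer $(F(x),\nabla f(x))$, with a fixed vector of norm $s$ in place of the gradient at the pole. This oracle has errors $(\bar\sigma/2,0)$ for $f$, and errors $(0,\tau)$ for the convex function $F$.

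*Part 1: funnels can match any past answers.* Let $\chi$ be a smooth cutoff that equals one on $B_{R/2}(0)$ and has compact support in $\operatorname{int}B$. For all $p$ in a small ball $B'$ about $0$, the function $f_0(x)=s|x-\chi(x)p|$ is a funnel with pole $p$.

Let $x_0\in\operatorname{int}B\setminus\{p\}$ and $g\in\mathscr A$. The open set $\mathscr A$ is connected because $n\ge2$. So there is a smooth path $a:\mathbb R\to\mathbb R^n$ that equals $g-\nabla f_0(x_0)$ on $(-\infty,-1]$, vanishes on $[0,\infty)$, and keeps $\nabla f_0(x_0)+a(\cdot)$ in $\mathscr A$. Add to $f_0$ the function
$$x\mapsto\big\langle a\big(\zeta\log(|x-x_0|/r)\big),\ x-x_0\big\rangle .$$
This function is linear near $x_0$ and vanishes off $B_r(x_0)$. Its gradient is within $\zeta\sup|a'|$ of a value of $a$. For small $r$ and $\zeta$, the sum is therefore a funnel with pole $p$ and gradient $g$ at $x_0$. Using disjoint balls, we can prescribe gradients at finitely many such points at once.

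*Part 2: for some funnel, the limit is not the pole.* Suppose otherwise. Take two disjoint closed balls in $B'$, and list them alternately as $U_1,U_2,\dots$. Start from a funnel $f_1$ with pole in $\operatorname{int}U_1$. Given $f_j$ with pole in $\operatorname{int}U_j$, choose $k_j>k_{j-1}$ (with $k_0=0$) such that $x_{k_j}\in U_j$ under $O_{f_j}$. By Part 1, there is a funnel $f_{j+1}$ whose pole is an unqueried point of $\operatorname{int}U_{j+1}$ and whose oracle repeats the first $k_j$ answers.

These runs extend one another, so they assign consistent answers to countably many points. Use $O_{f_1}$ at all other points. The resulting oracle has errors $(0,\tau)$ for $F$, and its iterates visit both balls infinitely often. This contradicts the hypothesis.

*Part 3: adding the actual error.* Take a funnel $f$ whose limit $x^*$ is not the pole, and let $e=\nabla f(x^*)/|\nabla f(x^*)|$. If $x^*$ is a boundary point of $C$, then $e=x^*/|x^*|$. So in all cases $\langle e,b\rangle\ge0$ for $b\in N_C(x^*)$. For $h>0$ with $h\bar\varepsilon\le\bar\sigma/2$, put
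$$\tilde F(x):=f(x)+h\bar\varepsilon\sin\big(\langle e,x-x^*\rangle/h\big).$$
This function is lower-$\mathscr C^1$, and $O_f$ has errors $(\bar\sigma,\bar\varepsilon)$ for it. The run is unchanged, and for $\tilde F$ we have $c_0(x^*)\ge|\nabla f(x^*)|+\bar\varepsilon>\tau'+\bar\varepsilon$. □

## 7. CONCLUDING REMARKS

For regular locally Lipschitz functions with persistent oracle errors, a cluster point with an uncontrolled Goldstein radius can be replaced by a limit with radius zero. Under the hypotheses of Section 6, this doubles the attainable error in the criticality condition, and no smaller factor is possible. The restriction $n\ge2$ there is necessary: on an interval, bisection on the sign of the returned subgradient converges to an $\bar\varepsilon$-critical point.

Two questions remain. We do not know whether Theorem 5.3 has a deterministic counterpart for all regular functions. We also do not know the least failure probability with which a convergent method can attain $\kappa\bar\varepsilon$ for $1\le\kappa<2$. Theorem 6.1 bounds it below by $1-\kappa/2$.
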